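\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\ARL}{ARL}
\DeclareMathOperator{\Del}{Delay}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Minimax Optimality of Loss-Based Drift Detection\\ When the Optimal Loss Changes}
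\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under concept drift, a deployed model can cease to be the best one available. Stream learners usually decide whether to retrain by monitoring the interleaved test-train error (ITTE). Hinder et al.\ justified this practice in the large-sample limit, provided that the optimal loss is constant. In this work, the optimal loss is only known to lie in an interval $[a,b]$, and a gain of $\eps$ from retraining is to be detected from $n$ observations. For every class of binary classifiers of large VC dimension $d$, we show that thresholding the ITTE matches the worst-case false alarm and miss probabilities of \emph{any} detector, up to $(\ln d)^{-1/2}$, until $n$ reaches the order $db/(\eps^2\ln^3 d)+d/(\eps\ln d)$. This order is sharp. It follows that detection has a phase transition at $b-a=\eps$, and we determine its sample complexity up to constants for the easiest and the hardest classes. For infinite VC dimension the ITTE is exactly minimax optimal, both on windows and on streams.
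\end{abstract}

\section{Introduction}

Models are often used long after their training data were collected. In the meantime sensors degrade, users change their habits, and labels become more or less reliable. Some of this concept drift calls for a new model. Some of it merely makes the task harder for all models, in which case retraining discards useful data and gains nothing.

Active stream learners commonly decide between these cases by looking at one number per observation, the loss of the current model \cite{gama}. If the resulting interleaved test-train error (ITTE) rises, the model is replaced. Hinder, Vaquet, Brinkrolf, and Hammer \cite[Theorem~3]{source} proved that, for consistent learning algorithms and large samples, the loss rises if and only if retraining helps. Their theorem assumes that the optimal loss is the same before and after the drift. It does not say how much change of the optimal loss can be tolerated, how many observations are needed, or whether a detector that sees the features and labels could do better.

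Here, we answer these questions. Our main result is that, in binary classification, no detector is appreciably better than the ITTE in the worst case until there are almost enough data to train a new model. This holds for every class of large VC dimension, for every deployed model, and whether or not the optimal loss is constant. We also determine, up to constants, the earliest and the latest sample size at which other detectors can take over.

The remainder is structured as follows. Section~\ref{sec:setup} fixes notation, discusses related work, and states the research questions. Section~\ref{sec:theory} casts model drift as a testing problem (Section~\ref{sec:testing}), establishes the optimality of the ITTE (Section~\ref{sec:optimal}), shows where it ends (Section~\ref{sec:limit}), and treats streams (Section~\ref{sec:stream}). Section~\ref{sec:conclusion} concludes.

\section{Setup, Notation, and Related Work}
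\label{sec:setup}

We work in the framework of \cite{source} and recall the parts that we need.

\subsection{Notions from Statistical Learning Theory}

Let $\H$ be a hypothesis class and $\ell:\H\times(\X\times\Y)\to\R_{\ge0}$ a loss function. For a distribution $\D$ on $\X\times\Y$, we write $\loss_\D(h)$ for the expected loss of $h$, which we assume to be finite, and $\loss^*_\D=\inf_{h\in\H}\loss_\D(h)$ for the optimal loss. The mean loss on a sample $S$ is $\loss_S(h)$. A learning algorithm $A$ is consistent if $\loss_\D(A(S))\to\loss_\D^*$ in probability as the i.i.d.\ sample $S$ grows.

By \emph{binary classification} we mean $\Y=\{0,1\}$, $\H\subset\{0,1\}^\X$, and $\ell(h,(x,y))=\one[h(x)\ne y]$. A set is shattered if $\H$ realizes all its labelings, and the VC dimension is the supremum of the sizes of shattered sets. We make the usual measurability assumptions of VC theory and take singletons to be measurable. We write $x_+=\max\{x,0\}$, and $\TV$ for the total variation distance. The letters $c$ and $C$ denote positive universal constants, which may differ between statements.

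\subsection{Concept Drift and Model Drift}

A drift process assigns a distribution $\D_t$ to each time $t$. A sample from a time window $W$ is drawn i.i.d.\ from the mean distribution $\D_W$, and we abbreviate $\loss_W=\loss_{\D_W}$. For samples $S_1,S_2$ from windows $W_1,W_2$, consider
\[
R=\loss_{W_2}(A(S_1))-\loss_{W_2}(A(S_2)),\qquad
I=\loss_{W_2}(A(S_1))-\loss_{W_1}(A(S_1)).
\]
Thus $R$ is the improvement obtained by retraining, and $I$ is the increase in the loss of the old model. In the terminology of \cite{source}, there is \emph{$A$-model drift} if $R$ exceeds a positive constant with high probability for large samples. There is \emph{$\ell$-model drift} with respect to $A(S_1)$ if the same is true of $I$. As in \cite{source}, the monitored model $h$ is kept fixed during $W_2$, so its ITTE on a sample $S$ is $\loss_S(h)$.

\subsection{Related Work and Research Questions}

The closest earlier result is \cite[Theorem~3]{source}: if $\loss^*_{W_1}=\loss^*_{W_2}$, then $A$-model drift and $\ell$-model drift coincide. Subsequent work describes further ways in which loss and drift can disagree \cite{hardness,survey}, and a recent empirical study \cite{vaquet} still refers to the condition of constant optimal loss. Sequential methods for tracking a risk or a bounded mean come with strong guarantees \cite{podkopaev,ram}. Their target, however, is a change of the loss itself, which need not make retraining useful.

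A second line of work compares testing with learning. Under distributional assumptions, the optimal loss can sometimes be estimated from far fewer data than learning requires \cite{kong}. Without them, testing realizability takes $\Omega(d/\log d)$ observations for many natural classes \cite{blais}, and for very flexible classes no informative lower confidence bound on the optimal loss exists \cite{mueller}. For verification of learning and related identity testing problems, there are lower bounds of order $\sqrt d/\eps^2$ for all classes and of order $d$ for particular ones \cite{mutreja,bun}. These results do not identify an optimal test when the optimal loss is partly known.

Several of our tools are borrowed. Moment-matching priors that hide small violations of a sign constraint are due to Juditsky and Nemirovski \cite{juditsky}. Blanchard, Carpentier, and Gutzeit \cite[Theorem~3.6]{blanchard} used them to place the separation rate for testing an orthant in Gaussian noise between the orders $\sqrt{d/(n\ln^3d)}$ and $\sqrt{d/n}$. The factor $\ln^3d$ in our lower bound has the same origin. Poisson sampling, pilot samples, and unbiased estimates of polynomials are standard in functional estimation \cite{wu,jiao}. Our hardest class is a variant of the familiar parity example. The result on streams uses paired perturbations as in \cite{paninski} and a least favorable pair as in \cite{unnikrishnan}.

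We address the following questions:
\begin{enumerate}
\item How much may the optimal loss change before the ITTE becomes uninformative?
\item Can a detector that uses the full observations do better than the ITTE?
\item How many observations does it take to decide whether to retrain?
\end{enumerate}

\section{Theoretical Analysis}
\label{sec:theory}

We first give a finite-sample formulation of the problem and then compare the ITTE with arbitrary detectors. Figure~\ref{fig:summary} summarizes the resulting sample sizes. The proofs are collected in the appendix.

\begin{figure}[t]
\centering
\begin{tabular}{lccc}
\toprule
Optimal loss in $[a,b]$ & Easiest class & Hardest class & $d=\infty$\\
\midrule
$a=b$, as in \cite{source} & $b/\eps^2$ & $b/\eps^2$ & $b/\eps^2$\\
$b-a<\eps$ & $\min\{b/\gamma^2,m_-\}$ & $\min\{b/\gamma^2,m_+\}$ & $b/\gamma^2$\\
$b-a\ge\eps$ & $m_-$ & $m_+$ & $\infty$\\
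\bottomrule
\end{tabular}
\caption{Observations needed to detect a gain of $\eps$ at VC dimension $d$, up to constants and under \eqref{eq:regime}. Here $\gamma=\eps-(b-a)$, and $m_\pm$ are defined in \eqref{eq:m}. The ITTE attains $b/\gamma^2$.}
\label{fig:summary}
\end{figure}

\subsection{Model Drift as a Testing Problem}
\label{sec:testing}

Fix the deployed model $h\in\H$, for instance by conditioning on $S_1$, and write $\D=\D_{W_2}$. Retraining with a consistent algorithm eventually lowers the loss by the \emph{gain}
\[
G_\D=\loss_\D(h)-\loss_\D^* .
\]
We replace the assumption of constant optimal loss by an interval of possible values.

\begin{definition}
\label{def:problem}
Let $0\le a\le b$ and $\eps>0$. Define
\[
\cP_0=\{\D:\loss^*_\D\in[a,b],\ G_\D=0\},\qquad
\cP_1=\{\D:\loss^*_\D\in[a,b],\ G_\D\ge\eps\},
\]
and call $\gamma=\eps-(b-a)$ the \emph{margin}. A \emph{detector} is a measurable map $\varphi:(\X\times\Y)^n\to[0,1]$ giving the probability of an alarm. Its false alarm and miss probabilities are
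\[
\alpha(\varphi)=\sup_{\D\in\cP_0}\E_{\D^n}[\varphi],\qquad
\beta(\varphi)=\sup_{\D\in\cP_1}\E_{\D^n}[1-\varphi].
\]
An \emph{ITTE detector} raises an alarm if $\loss_S(h)$ exceeds a threshold, and may randomize in case of equality.
\end{definition}

A general detector may depend on $\H,h,a,b,\eps$ and on everything about the first window. In particular, it may train new models. If the optimal loss changes by at most $\Delta\le\loss^*_{W_1}$, the interval has endpoints $\loss^*_{W_1}\pm\Delta$, so that $\gamma=\eps-2\Delta$. The setting of \cite{source} is $\Delta=0$. We begin with an elementary observation that holds for every hypothesis class.

\begin{lemma}
\label{lem:itte}
(i) If $A$ is consistent, then $I-R\to\loss^*_{W_2}-\loss^*_{W_1}$ in probability as $|S_1|,|S_2|\to\infty$.
(ii) If $\ell\le1$ and $\gamma>0$, the ITTE detector $\psi$ with threshold $b+\gamma/2$ satisfies
\[
\alpha(\psi),\ \beta(\psi)\le\exp\Big(-\frac{n\gamma^2}{8(b+\gamma)}\Big).
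\]
\end{lemma}

For constant optimal loss, part (i) says that $I$ and $R$ agree asymptotically, which is the content of \cite[Theorem~3]{source}. Part (ii) shows that a positive margin suffices. The bound deteriorates as the margin shrinks, and one might hope to avoid this by using more of the data than the losses. We turn to this next.

\subsection{Interleaved Test-Train Error as Optimal Detector}
\label{sec:optimal}

From now on we consider binary classification. For the optimality statements we assume
\begin{equation}
\label{eq:regime}
0<\eps\le\tfrac1{20}\min\{b,\ \tfrac12-b\}.
\end{equation}
That is, the gain of interest is small compared to the noise level $b$ and to its distance from random guessing. There is no restriction on $a\in[0,b]$. Our notion of optimality concerns the entire trade-off between the two error probabilities at a given sample size.

\begin{definition}
\label{def:optimal}
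The ITTE is \emph{$\eta$-optimal} at sample size $n$ iff every detector $\varphi$ satisfies the following.
\begin{itemize}
\item If $\gamma>0$, there is an ITTE detector $\psi$ with $\alpha(\psi)\le\alpha(\varphi)$ and $\beta(\psi)\le\beta(\varphi)+\eta$.
\item If $\gamma\le0$, then $\alpha(\varphi)+\beta(\varphi)\ge1-\eta$, i.e., $\varphi$ beats a coin flip by at most $\eta$.
\end{itemize}
\end{definition}

Two sample sizes govern the problem. For $d\ge2$ let
\begin{equation}
\label{eq:m}
m_-=\frac{db}{\eps^2\ln^3d}+\frac{d}{\eps\ln d},\qquad
m_+=\frac{db\ln(2/b)}{\eps^2}.
\end{equation}
The following is our main result.

\begin{theorem}
\label{thm:main}
There are universal constants $c>0$ and $d_0$ with the following property. Assume \eqref{eq:regime}, let $\H$ shatter $d\ge d_0$ points, and let $h\in\H$ be arbitrary. Then the ITTE is $(\ln d)^{-1/2}$-optimal at every sample size $n\le c\,m_-$. If $\H$ has infinite VC dimension, then the ITTE is $0$-optimal at every sample size.
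\end{theorem}

For comparison, learning a classifier with excess loss $\eps$ takes on the order of $db/\eps^2$ observations in this regime, if the learner may output models outside of $\H$ \cite{mathiasen}. Hence, until the window is within a factor of order $\ln^3d$ of that size, counting the errors of the old model is essentially the best one can do in the worst case. This strengthens \cite[Theorem~3]{source} even for $a=b$, since that theorem makes no comparison with other detectors.

The proof hides a gain of exactly $\eps$ in many small pieces while keeping the loss of $h$ exactly fixed. Both equalities matter, because they let us place the optimal loss at the endpoints of $[a,b]$. The number of errors then becomes a sufficient statistic, up to a small term.

\subsection{Sample Size as the Limit of Optimality}
\label{sec:limit}

For finite VC dimension, a detector with enough data succeeds even without a margin. The next theorem locates the sample size at which this happens. By the \emph{partition class} we mean all classifiers that are constant on the cells of a fixed partition of $\X$ into $d$ non-empty cells, e.g., a decision tree with fixed splits and $d$ leaves. Its VC dimension is $d$.

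\begin{theorem}
\label{thm:limit}
Let $d\ge2$ and $0<\eps\le b\le1$.
\begin{enumerate}
\item[(i)] For the partition class, any $h$ in it, and $n\ge Cm_-$, there is a detector with $\alpha,\beta\le6/\sqrt d$.
\item[(ii)] For any class of VC dimension $d$, any $h$ in it, $\delta\in(0,1)$, and $n\ge C(m_++b\ln(1/\delta)/\eps^2)$, there is a detector with $\alpha,\beta\le\delta$.
\item[(iii)] Under \eqref{eq:regime}, there are a class of VC dimension $d$ and a model $h$ in it, depending only on $d$ and $b$, for which the ITTE is $2^{-1-d/4}$-optimal at every $n\le m_+/32$.
\end{enumerate}
The detectors in (i) and (ii) do not depend on $a$.
\end{theorem}

Taking $a=0$ in (i) shows that the range of $n$ in Theorem~\ref{thm:main} cannot be extended by more than a constant factor. In particular, both terms of $m_-$ carry the correct power of $\ln d$. The detector in (i) does not estimate the optimal loss. It estimates a surrogate of the gain, which is non-positive on $\cP_0$ and is allowed to overshoot on $\cP_1$. Part (ii) is a direct consequence of the uniform convergence bound of \cite{lls}, and (iii) shows that its term $m_+$ cannot be improved.

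Let $n^*$ be the least $n$ for which some detector has $\alpha+\beta\le1/2$, and read $b/0$ as $\infty$.

\begin{corollary}
\label{cor:complexity}
Assume \eqref{eq:regime}. For every class of VC dimension $2\le d<\infty$ and every $h\in\H$,
\[
c\,\min\Big\{\frac b{\gamma_+^2},\,m_-\Big\}\ \le\ n^*\ \le\ C\min\Big\{\frac b{\gamma_+^2},\,m_+\Big\}.
\]
Up to constants, the partition class attains the lower bound and the class in Theorem~\ref{thm:limit}(iii) attains the upper bound. For infinite VC dimension, $c\,b/\gamma_+^2\le n^*\le Cb/\gamma_+^2$.
\end{corollary}

Thus the condition that replaces constant optimal loss is $b-a<\eps$, and the transition at this value is narrow. If $\gamma\ge\eps\sqrt{(\ln^3d)/d}$, the ITTE has the optimal sample complexity for every class. If $\gamma\le0$, deciding whether to retrain is nearly as expensive as retraining. The lower bounds carry over to wider intervals, and therefore to the case in which nothing is known about the optimal loss.

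\subsection{Interleaved Test-Train Error as Optimal Stream Monitor}
\label{sec:stream}

So far the window was given. On a stream, the time of the drift is unknown, and harmless drift may precede it. We use Lorden's criterion \cite{lorden} for this situation.

\begin{definition}
A \emph{stream detector} is a stopping time $\tau$ of independent observations $Z_t\sim\D_t$, $t=1,2,\dots$ Its average run length $\ARL(\tau)$ is the infimum of $\E[\tau]$ over all sequences $\D_1,\D_2,\ldots\in\cP_0$. Its delay is
\[
\Del(\tau)=\sup\ \operatorname{ess\,sup}\ \E[(\tau-t)_+\mid Z_1,\dots,Z_t],
\]
where the supremum is over $t\ge0$, $\D_1,\dots,\D_t\in\cP_0$, and $\D_{t+1}=\D_{t+2}=\dots\in\cP_1$.
\end{definition}

Let $\gamma>0$, $p=b+\gamma$, and $\ell_i=\ell(h,Z_i)$. The CUSUM rule with threshold $\theta>0$, applied to the losses of $h$, is
\[
\tau_\theta=\min\Big\{t:\ \max_{1\le s\le t}\sum_{i=s}^t\Big(\ell_i\ln\frac pb+(1-\ell_i)\ln\frac{1-p}{1-b}\Big)\ge\theta\Big\}.
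\]

\begin{theorem}
\label{thm:stream}
Assume \eqref{eq:regime} and $\gamma>0$, and let $\H$ have infinite VC dimension. For every $h\in\H$, every $\theta>0$, and every stream detector $\tau$,
\[
\ARL(\tau)\ge\ARL(\tau_\theta)\quad\Longrightarrow\quad\Del(\tau)\ge\Del(\tau_\theta).
\]
\end{theorem}

The optimality of CUSUM among rules that see only the losses follows from \cite{moustakides}. Theorem~\ref{thm:stream} says that, for classes such as decision trees of unbounded size on $\R$, access to all features and labels does not shorten the worst-case delay at all.

\section{Discussion and Conclusion}
\label{sec:conclusion}

We studied when the ITTE is the right basis for the decision to retrain. It works whenever the uncertainty about the optimal loss is smaller than the gain of interest. In binary classification it is nearly minimax optimal among all detectors up to a sample size between $m_-$ and $m_+$, and both extremes occur.

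Our results are theoretical, and the constants are not optimized. The optimality statements concern the worst case under \eqref{eq:regime}, a fixed model, and the 0-1-loss. Prior knowledge about the drift can favor other detectors. If $\cP_0$ is enlarged to tolerate a small positive gain, the lower bounds on $n^*$ remain valid, but we do not claim that $m_-$ remains sharp. It is also open where specific classes, such as linear classifiers, lie between $m_-$ and $m_+$.

\appendix

\section{Proofs for Section~\ref{sec:testing}}

\begin{proof}[Proof of Lemma~\ref{lem:itte}]
\textbf{(i):} We have $I-R=\loss_{W_2}(A(S_2))-\loss_{W_1}(A(S_1))$, and both terms converge by consistency.

\textbf{(ii):} The loss of $h$ is at most $b$ on $\cP_0$ and at least $a+\eps=b+\gamma$ on $\cP_1$. Apply the Chernoff--Hoeffding bound to $\loss_S(h)$, and use that the Bernoulli relative entropy satisfies $\kl(x\|y)\ge(x-y)^2/(2\max\{x,y\})$.
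\end{proof}

\section{Proofs for Section~\ref{sec:optimal}}

Whenever \eqref{eq:regime} is assumed, we put $p=b+\gamma_+$. Since $b\le p\le b+\eps$,
\begin{equation}
\label{eq:room}
p\ge20\eps,\qquad 1-2p\ge38\eps .
\end{equation}
We call a pair $(x,y)$ \emph{right} if $h(x)=y$ and \emph{wrong} otherwise. The first lemma reduces optimality to the construction of two priors with the same loss.

\begin{lemma}
\label{lem:transfer}
Assume \eqref{eq:regime}. For $j=0,1$, let $\pi_j$ be a finitely supported prior on distributions $\D$ with $\loss_\D(h)=p$ and $G_\D=j\eps$. Suppose that $\TV(\int\D^n\,d\pi_0,\int\D^n\,d\pi_1)\le\eta$. Then the ITTE is $\eta$-optimal at sample size $n$, with a detector $\psi$ whose threshold and randomization depend only on $n$, $b$, and $\alpha(\varphi)$. Moreover, every detector satisfies
\begin{equation}
\label{eq:total}
\alpha(\varphi)+\beta(\varphi)\ge1-\eta-\gamma_+\sqrt{n/b}.
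\end{equation}
\end{lemma}

\begin{proof}
Under $\pi_1$ the optimal loss is $p-\eps=\max\{a,b-\eps\}\in[a,b]$, so $\pi_1$ is supported on $\cP_1$.

For $\D$ in the support of $\pi_0$, define $\D^\flat$ by multiplying the mass of wrong pairs by $b/p\le1$ and that of right pairs by $(1-b)/(1-p)\ge1$. For every $h'\in\H$,
\[
\loss_\D(h')-\loss_\D(h)=\D(h'\ne h,\text{ right})-\D(h'\ne h,\text{ wrong}).
\]
The reweighting cannot decrease this difference. Hence $h$ is optimal under $\D^\flat$ and has loss $b$, so $\D^\flat\in\cP_0$.

The likelihood ratio of $(\D^\flat)^n$ and $\D^n$ is a function of the number $T=n\loss_S(h)$ of errors. The conditional law of $S$ given $T$ is therefore the same under both. Put $f(i)=\int\E_{\D^n}[\varphi\mid T=i]\,d\pi_0(\D)\in[0,1]$. Then
\begin{align*}
\E f(\Bin(n,b))&=\int\E_{(\D^\flat)^n}[\varphi]\,d\pi_0\le\alpha(\varphi),\\
\E f(\Bin(n,p))&=\int\E_{\D^n}[\varphi]\,d\pi_0\ge\int\E_{\D^n}[\varphi]\,d\pi_1-\eta\ge1-\beta(\varphi)-\eta.
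\end{align*}
By Pinsker's inequality and $\kl(p\|b)\le2\gamma_+^2/b$, the left-hand sides differ by at most $\gamma_+\sqrt{n/b}$. This proves \eqref{eq:total} and settles the case $\gamma\le0$.

If $\gamma>0$, let $\psi$ be the threshold test in $T$ with size exactly $\alpha(\varphi)$ under $\Bin(n,b)$. By the Neyman--Pearson lemma, its power under $\Bin(n,p)$ is at least that of $f$. Its alarm probability is non-decreasing in $\loss_\D(h)$, which is at most $b$ on $\cP_0$ and at least $p$ on $\cP_1$. Thus $\alpha(\psi)\le\alpha(\varphi)$ and $\beta(\psi)\le\beta(\varphi)+\eta$.
\end{proof}

The second lemma refines the priors of \cite{juditsky,blanchard}. In addition to matching moments, we need the mean and standard deviation to be of the order of the violation $\rho$, although the support is much wider.

\begin{lemma}
\label{lem:moments}
Let $K\ge2$ be an integer, $\rho>0$, and $M=25K^2\rho$. There are finitely supported probability measures $\nu_0$ on $[0,M]$ and $\nu_1$ on $\{-\rho\}\cup[0,M]$ with $\nu_1(\{-\rho\})=1/2$ whose first $K$ moments agree. Their common mean is at most $25\rho/2$, and their common second moment is at most $625\rho^2$.
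\end{lemma}

\begin{proof}
By scaling assume $\rho=1$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put
\[
y(u)=1-\frac{2u}M,\qquad P(u)=\frac{25\,(1-T_K(y(u)))}{2u}.
\]
Then $P$ is a polynomial of degree $K-1$. Since $|T_K|\le1$ and $|T_K'|\le K^2$ on $[-1,1]$, we have $0\le P(u)\le1$ and $uP(u)\le25$ on $[0,M]$. Since $T_K'\ge K^2$ on $[1,\infty)$, we have $P(-1)\ge1$.

Let $0=u_0<\dots<u_{3K}=M$ be the extremal points, where $T_{3K}(y(u_i))=(-1)^i$. Let $w_i$ be the value at $-1$ of the $i$-th Lagrange basis polynomial for these nodes. The sign of $w_i$ is $(-1)^i$. Using $1+2/M\le\cosh(2/\sqrt M)$, we get
\[
\sum_i|w_i|=T_{3K}(1+2/M)\le\cosh(6K/\sqrt M)=\cosh(6/5)<2.
\]
Define the signed measure $\sigma=\sum_iw_i\,(P(u_i)/P(-1))^2\,\delta_{u_i}$. If $f$ is a polynomial of degree at most $K$, interpolation of $fP^2$ is exact, so $\int f\,d\sigma=f(-1)$. The bounds on $P$ give
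\[
\int d|\sigma|\le2,\qquad\int u\,d|\sigma|\le50,\qquad\int u^2\,d|\sigma|\le1250.
\]
Write $\sigma=\sigma_+-\sigma_-$ for the Jordan decomposition, and let $s\le2$ be the mass of $\sigma_+$. Taking $f=1$ shows that $\sigma_-$ has mass $s-1$. Taking $f(u)=u$ shows that $\int u\,d\sigma_+\le25$. Hence
\[
\nu_0=\tfrac12\sigma_++(1-\tfrac s2)\delta_0,\qquad
\nu_1=\tfrac12(\delta_{-1}+\sigma_-)+(1-\tfrac s2)\delta_0
\]
have all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the assumption of Lemma~\ref{lem:transfer} with $\eta=(\ln d)^{-1/2}$. The constants $C$ below do not depend on $c$.

\textbf{A family of distributions:} Let $k=d-1$ and let $x_0,\dots,x_k$ be shattered. For $v\in\R^k$ define $\D_v$ by the masses
\begin{equation}
\label{eq:family}
\begin{array}{c|cc}
&\text{wrong label}&\text{right label}\\\hline
x_i,\ 1\le i\le k& p/(2k)& p/(2k)+v_i\\
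x_0& p/2& 1-3p/2-\sum_iv_i
\end{array}
\end{equation}
Suppose that $v_i\ge-p/(2k)$ for all $i$ and $\sum_iv_i\le1-2p$. Then $\D_v$ is a probability distribution, and the right label at $x_0$ has at least the mass of the wrong one. By shattering, an optimal model picks a heavier label at each point. Therefore $\loss_{\D_v}(h)=p$ and $G_{\D_v}=\sum_i(-v_i)_+$.

\textbf{The priors:} Apply Lemma~\ref{lem:moments} with $K=\lceil4\ln d\rceil$ and $\rho=2\eps/k$, and let $\bar u$ be the common mean. For $j\in\{0,1\}$ draw $U_1,\dots,U_k$ independently from $\nu_j$. Then
\begin{equation}
\label{eq:sumU}
k\bar u\le25\eps,\qquad\Var\Big(\sum_iU_i\Big)\le\frac{2500\eps^2}k .
\end{equation}
Let $J$ be the number of negative $U_i$. Thus $J=0$ for $j=0$, and $J\sim\Bin(k,1/2)$ for $j=1$. Set $V_i=U_i$ if $U_i\ge0$ and $V_i=-\eps/J$ otherwise. Put $Z=0$ for $j=0$ and $Z=J\rho-\eps$ for $j=1$. Then $|Z|\le\eps$ and $\E Z^2\le\eps^2/k$.

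Call $U$ \emph{good} if $\sum_iU_i\le37\eps$ and, for $j=1$, also $J\ge k/4$. By Chebyshev's inequality this fails with probability at most $2500/(144k)+4/k\le22/k$. For good $U$, \eqref{eq:room} yields
\[
\sum_iV_i=\sum_iU_i+Z\le38\eps\le1-2p,\qquad V_i\ge-\frac{4\eps}k\ge-\frac p{2k}.
\]
So $\D_V$ is a distribution with loss exactly $p$ and gain exactly $j\eps$. Let $\pi_j$ be the law of $\D_V$, where a $U$ that is not good is first replaced by a fixed good value.

\textbf{Poisson counts:} Put $N=2c\,m_-$, so that $n\le N/2$. Let $Q_v$ be the law of independent Poisson counts whose means are $N$ times the masses in \eqref{eq:family}. Define $\tilde Q_v$ in the same way, except that the mass of the right label at $x_0$ is replaced by the constant
\[
\bar q=1-\tfrac32p-k\bar u\ \ge\ \tfrac12p+\tfrac14(1-2p)=\tfrac14 .
\]
The inequality uses $k\bar u\le25\eps\le\frac34(1-2p)$. We first compare the mixtures $\E\tilde Q_U$ for $j=0$ and $j=1$, and then compare $\tilde Q_U$ with $Q_V$.

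\textbf{Moment matching:} Both mixtures are product measures. They differ in $k$ coordinates, each a mixture of $\Poi(\lambda)$ with $\lambda=t+NU_i$ and $t=Np/(2k)$. Let $s=t+NM$. The likelihood ratios of $\Poi(\lambda)$ and $\Poi(\lambda')$ with respect to $\Poi(s)$ have inner product $\exp((\lambda-s)(\lambda'-s)/s)$ in $L^2(\Poi(s))$. Also $|\lambda-s|\le2NM$. By the Cauchy--Schwarz inequality, the total variation distance $\zeta$ in one coordinate satisfies
\[
4\zeta^2\le\sum_{l\ge0}\frac{\big(\E_{\nu_0}(\lambda-s)^l-\E_{\nu_1}(\lambda-s)^l\big)^2}{s^l\,l!}
\le4\sum_{l>K}\frac{x^l}{l!},\qquad x=\frac{4N^2M^2}{t+NM}.
\]
Since $M=50K^2\eps/k$,
\[
x\le4\min\Big\{\frac{N^2M^2}t,\,NM\Big\}
\le CK\min\Big\{\frac{N\eps^2\ln^3d}{db},\,\frac{N\eps\ln d}d\Big\}\le\frac{2CKN}{m_-}=4CcK.
\]
For small $c$ we obtain $x\le K/e^2$, hence $x^l/l!\le(ex/l)^l\le e^{-l}$ for $l>K$. Thus $\zeta\le e^{-K/2}\le d^{-2}$, and the two mixtures are at distance at most $k\zeta\le1/d$.

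\textbf{The cost of the exact constraints:} Products of Poisson laws with means $\lambda_i$ and $\tilde\lambda_i$ have Hellinger affinity $\exp(-\frac12\sum_i(\lambda_i^{1/2}-\tilde\lambda_i^{1/2})^2)$. Their squared total variation distance is at most one minus the squared affinity, and so at most $\sum_i(\lambda_i-\tilde\lambda_i)^2/\tilde\lambda_i$.

Let $U$ be good. At each of the $J$ points with $U_i<0$, the means under $Q_V$ and $\tilde Q_U$ differ by $NZ/J$, and the latter is $N(p/(2k)-\rho)\ge Np/(4k)$. At $x_0$ they differ by $N(\sum_iU_i-k\bar u+Z)$, and the latter is at least $N/4$. All other means agree. Using $J\ge k/4$ when $j=1$, we find
\[
\TV(Q_V,\tilde Q_U)^2\le\frac{16NZ^2}p+8N\Big(\sum_iU_i-k\bar u\Big)^2+8NZ^2 .
\]
By \eqref{eq:sumU}, the expectation of the right-hand side is at most
\[
\frac{CN\eps^2}{db}=2Cc\Big(\frac1{\ln^3d}+\frac\eps{b\ln d}\Big)\le\frac1{16\ln d}
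\]
for small $c$. Jensen's inequality gives $\E[\one_{\text{good}}\TV(Q_V,\tilde Q_U)]\le1/(4\sqrt{\ln d})$. This fixes $c$.

\textbf{Fixed sample size:} Given the counts, list the observations in uniformly random order and keep the first $n$. Under $Q_V$ this produces a sample from $\D_V^n$, unless there are fewer than $n$ observations. That exception has probability at most $\P[\Poi(N)<N/2]\le4/N$. By data processing and the triangle inequality,
\[
\TV\Big(\int\D^n\,d\pi_0,\int\D^n\,d\pi_1\Big)\le\frac1d+2\Big(\frac{22}k+\frac1{4\sqrt{\ln d}}+\frac4N\Big).
\]
Since $N\ge2cd/\ln d$, this is at most $(\ln d)^{-1/2}$ for $d\ge d_0$. Lemma~\ref{lem:transfer} proves the first claim.

For infinite VC dimension, fix $n$ and $\varphi$ and let $d\to\infty$. The condition $n\le cm_-$ holds eventually, and the detector $\psi$ of Lemma~\ref{lem:transfer} does not depend on $d$.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}

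For $\rho>0$, our surrogate for $u_+$ is the entire function
\[
g_\rho(u)=2\rho\sum_{j\ge1}\frac{(u/\rho)^j}{(2j)!}.
\]
For $u\ge0$ it is at least $u$. For $u\le0$ it equals $2\rho(\cos\sqrt{|u|/\rho}-1)$. Therefore
\begin{equation}
\label{eq:surrogate}
g_\rho(u)\le0\quad(u\le0),\qquad g_\rho(u)\ge u_+-4\rho\quad(u\in\R).
\end{equation}
For non-negative integers $A,B$, define $F_j=F_j(A,B)$ by $(1+w)^A(1-w)^B=\sum_jF_jw^j/j!$. For a power series $f(u)=\sum_jf_ju^j$, put $\hat f(A,B)=\sum_jf_jF_j$. This sum is finite because $F_j=0$ for $j>A+B$.

\begin{lemma}
\label{lem:estimator}
Let $A\sim\Poi(\lambda)$ and $B\sim\Poi(\mu)$ be independent, and let $u=\lambda-\mu$. Then $\E\,\hat g_\rho(A,B)=g_\rho(u)$ and
\[
\Var\hat g_\rho(A,B)\le4\rho^2\exp\Big(2\Big(\frac{|u|}\rho\Big)^{1/2}+3\Big(\frac{\lambda+\mu}{\rho^2}\Big)^{1/3}\Big).
\]
\end{lemma}

\begin{proof}
Write $\Phi(w)=(1+w)^A(1-w)^B$. The Poisson generating function gives $\E\Phi(w)=e^{uw}$ and
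\[
\E[\Phi(w)\Phi(w')]=e^{u(w+w')+(\lambda+\mu)ww'}=\sum_{j\ge0}\frac{(\lambda+\mu)^j}{j!}\,(\partial_u^je^{uw})(\partial_u^je^{uw'}).
\]
For a polynomial $f$, apply $f(\partial_w)$ and $f(\partial_{w'})$ at $w=w'=0$. This yields
\begin{equation}
\label{eq:variance}
\E\hat f=f(u),\qquad\Var\hat f=\sum_{j\ge1}\frac{(\lambda+\mu)^j}{j!}f^{(j)}(u)^2 .
\end{equation}
Now let $f$ be any Taylor polynomial of $g_\rho$ at $0$. From $\binom{j+l}j\le\binom{2j+2l}{2j}$ and $(2j)!\ge(j!)^2$ we get, for $j\ge1$,
\[
|f^{(j)}(u)|\le2\rho^{1-j}\sum_{l\ge0}\frac{(j+l)!}{l!\,(2j+2l)!}\Big(\frac{|u|}\rho\Big)^l
\le\frac{2\rho^{1-j}}{j!}\sum_{l\ge0}\frac{(|u|/\rho)^l}{(2l)!}\le\frac{2\rho^{1-j}}{j!}e^{\sqrt{|u|/\rho}}.
\]
Insert this into \eqref{eq:variance} and use $\sum_jx^{3j}/(j!)^3\le e^{3x}$ for $x\ge0$. This gives the stated variance bound for $\hat f$. As the degree grows, $\hat f\to\hat g_\rho$ pointwise and $\hat f$ stays bounded in $L^2$. Hence the means converge, and Fatou's lemma transfers the variance bound to $\hat g_\rho$.
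\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\textbf{(i), the detector:} Put $N=n/4$ and $z=\sqrt{2\ln d}$. We use two disjoint subsamples of independent $\Poi(N)$ sizes and analyze them as if the supply of data were unlimited. They need more than $n$ observations with probability at most $1/(2N)\le1/\sqrt d$, and in that case the detector answers arbitrarily.

Let $A_i',B_i'$ be the numbers of wrong and right pairs in cell $i$ in the first subsample, and $A_i,B_i$ those in the second. All counts are independent and Poisson. Denote the means by $\lambda_i$ for wrong pairs and $\mu_i$ for right pairs. For the partition class,
\[
\sum_i(\lambda_i-\mu_i)_+=NG_\D,\qquad\sum_i\min\{\lambda_i,\mu_i\}=N\loss^*_\D\le Nb .
\]
The detector raises an alarm if $\sqrt{A_i'}-\sqrt{B_i'}>2z$ for some $i$. Otherwise it sets
\[
\mathcal I=\big\{i:|\sqrt{A_i'}-\sqrt{B_i'}|\le2z\big\},\qquad
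s_i=\max\{\sqrt{A_i'},\sqrt{B_i'}\}+z,\qquad\rho_i=\frac{1000s_i}{z^3},
\]
and raises an alarm if $T=\sum_{i\in\mathcal I}\hat g_{\rho_i}(A_i,B_i)$ exceeds $N\eps/4$.

\textbf{(i), the first subsample:} The Poisson Chernoff bound and the inequality $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give $\P[|\sqrt{\Poi(\lambda)}-\sqrt\lambda|>z]\le2e^{-z^2}=2/d^2$. So with probability at least $1-4/d$,
\[
|\sqrt{A_i'}-\sqrt{\lambda_i}|\le z\quad\text{and}\quad|\sqrt{B_i'}-\sqrt{\mu_i}|\le z\qquad\text{for all }i.
\]
Condition on a first subsample with this property. An alarm in the first step implies $\lambda_i>\mu_i$ for some $i$, so it is not a false alarm. Suppose there is no such alarm. Then $\lambda_i<\mu_i$ for $i\notin\mathcal I$. For $i\in\mathcal I$,
\[
\lambda_i+\mu_i\le2s_i^2,\qquad|\lambda_i-\mu_i|\le8zs_i,\qquad s_i\le\sqrt{\min\{\lambda_i,\mu_i\}}+4z.
\]
If $n\ge Cm_-$ with $C$ large, it follows that
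\[
\sum_{i\in\mathcal I}\rho_i^2\le\frac{10^6(2Nb+32dz^2)}{z^6}\le\frac{(N\eps)^2}{64d},
\qquad\text{and hence}\qquad\sum_{i\in\mathcal I}\rho_i\le\frac{N\eps}8 .
\]

\textbf{(i), the second subsample:} By \eqref{eq:surrogate} and Lemma~\ref{lem:estimator}, the conditional mean of $T$ is at most $0$ on $\cP_0$, and at least $N\eps-4\sum_{i\in\mathcal I}\rho_i\ge N\eps/2$ on $\cP_1$. For $i\in\mathcal I$, the exponent in Lemma~\ref{lem:estimator} is at most
\[
z^2\big(2\sqrt{0.008}+3(2\cdot10^{-6})^{1/3}\big)\le z^2/4=\tfrac12\ln d .
\]
The conditional variance of $T$ is thus at most $4\sqrt d\sum_{i\in\mathcal I}\rho_i^2\le(N\eps)^2/(16\sqrt d)$. By Chebyshev's inequality, the second step errs with probability at most $1/\sqrt d$. Altogether $\alpha,\beta\le4/d+2/\sqrt d\le6/\sqrt d$.

\textbf{(ii):} We use the following theorem of Li, Long, and Srinivasan \cite{lls}. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension $d$, and let $r,\xi\in(0,1/2]$. If $n\ge C(d\ln(1/r)+\ln(1/\delta))/(\xi^2r)$, then with probability at least $1-\delta$ the sample mean $\hat\E f$ of every $f\in\mathcal F$ satisfies $|\hat\E f-\E f|\le\xi(r+\hat\E f+\E f)$.

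The loss functions of $\H$ form a class of VC dimension $d$. Take $r=b/2$ and $\xi=\eps/(40b)$. With probability at least $1-\delta$, all $h'\in\H$ then satisfy
\[
(1-4\xi)\loss_\D(h')-2\xi b\le\loss_S(h')\le(1+4\xi)\loss_\D(h')+2\xi b .
\]
On this event, $\loss_S(h)-\inf_{h'}\loss_S(h')$ is at most $12\xi b=0.3\eps$ on $\cP_0$ and at least $\eps-16\xi b=0.6\eps$ on $\cP_1$. The detector compares this statistic with $\eps/2$.

\textbf{(iii), the class:} Let $q\ge2$ be the largest power of two with $q\le1/b$. Let $\X=\mathbb F_q^{d+1}\cup\{x_0,x_*\}$ with two additional points. Let $\H$ consist of $h=\one_{\{x_*\}}$ and the indicators $\one_E$ of all linear hyperplanes $E\subset\mathbb F_q^{d+1}$. There are at least $q^d$ such hyperplanes.

The first $d$ unit vectors are shattered by the kernels of the linear forms with last coefficient $1$. A shattered set with at least two points contains neither $x_0$ nor $x_*$. It lies in a hyperplane, and each of its points lies outside a hyperplane that contains the others. It is thus linearly independent and has at most $d$ points. So the VC dimension is $d$.

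\textbf{(iii), the priors:} Let $\D_\circ$ put mass $b/2$ on $(x_*,0)$, mass $p-b/2$ on $(x_0,1)$, mass $qb/2$ uniformly on $\mathbb F_q^{d+1}\times\{0\}$, and the remaining mass $1-p-qb/2\ge0$ on $(x_0,0)$. Under $\D_\circ$ every model has loss $p$.

Let $f_E=(q\one_E-1)/(q-1)$ on $\mathbb F_q^{d+1}$ and $f_E=0$ elsewhere. Distinct hyperplanes are independent events under the uniform distribution. Hence, for $E'\ne E$,
\[
\int f_E\,d\D_\circ=\int f_E\one_{E'}\,d\D_\circ=\int f_Ef_{E'}\,d\D_\circ=0,\qquad
\int f_E^2\,d\D_\circ=\frac{qb}{2(q-1)}\le b.
\]
Let $\D_E$ have density $1-(2\eps/b)f_E\ge0$ with respect to $\D_\circ$. Under $\D_E$, the model $\one_E$ has loss $p-\eps$ and all other models have loss $p$. Take $\pi_0$ to be the point mass at $\D_\circ$, and $\pi_1$ uniform on the $\D_E$. By orthogonality,
\[
\chi^2\Big(\int\D^n\,d\pi_1\,\Big\|\,\D_\circ^n\Big)\le q^{-d}\Big(1+\frac{4\eps^2}b\Big)^n\le q^{-d}(2/b)^{d/8}\le q^{-d/2}
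\]
for $n\le m_+/32$, since $2/b<4q\le q^4$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le2^{-1-d/4}$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
\textbf{Upper bounds:} Since $\gamma\le\eps\le b$, Lemma~\ref{lem:itte} gives $n^*\le Cb/\gamma_+^2$. Theorem~\ref{thm:limit}(ii) gives $n^*\le Cm_+$. For the partition class with $d\ge576$, Theorem~\ref{thm:limit}(i) gives $n^*\le Cm_-$. For smaller $d$, add cells of mass zero until there are $576$. This changes $m_-$ by a bounded factor.

\textbf{Lower bounds:} By \eqref{eq:total}, every detector has $\alpha+\beta>1/2$ if $n<b/(100\gamma_+^2)$ and the assumption of Lemma~\ref{lem:transfer} holds with $\eta\le0.4$. After enlarging $d_0$, the proof of Theorem~\ref{thm:main} supplies such priors for $d\ge d_0$ and $n\le cm_-$, and for all $n$ if the VC dimension is infinite. The proof of Theorem~\ref{thm:limit}(iii) supplies them for its class and $n\le m_+/32$.

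For $2\le d<d_0$, use \eqref{eq:family} with $k=1$ and the two values $v=0$ and $v=-\eps$. Their $\chi^2$-divergence is at most $2\eps^2/p+4\eps^2\le4\eps^2/b$. By Pinsker's inequality we may take $\eta=\sqrt{2n\eps^2/b}$. This suffices because $m_-\le Cb/\eps^2$ for these $d$.
\end{proof}

\section{Proofs for Section~\ref{sec:stream}}

We use the theorem of Moustakides \cite{moustakides}, see also \cite[Section~6.2]{poor}. Let $P\ne Q$ be distributions with the same finite support, and consider a change from i.i.d.\ $P$ to i.i.d.\ $Q$. The CUSUM rule for $\ln(dQ/dP)$ with threshold $\theta>0$ minimizes Lorden's delay among all stopping times whose mean under $P$ is at least its own. Its delay equals its mean under $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
\textbf{The CUSUM rule:} Write $\E_b$ and $\E_p$ for expectations under i.i.d.\ Bernoulli losses with means $b$ and $p$. The time $\tau_\theta$ is non-increasing in each $\ell_i$, and it can only increase if sums starting before the change are ignored. A monotone coupling of the losses therefore gives
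\[
\ARL(\tau_\theta)\ge\E_b[\tau_\theta],\qquad\Del(\tau_\theta)\le\E_p[\tau_\theta].
\]
Let $\tau$ satisfy $\ARL(\tau)\ge\ARL(\tau_\theta)$, and assume $w=\Del(\tau)<\infty$. It suffices to show $\E_p[\tau_\theta]\le w$.

\textbf{Hiding the gain:} Use \eqref{eq:family} with $k=2r$. Let $Q$ be the distribution with $v=0$, and let $P=Q^\flat\in\cP_0$ be its reweighting from the proof of Lemma~\ref{lem:transfer}. They have the same finite support, and the CUSUM rule for $\ln(dQ/dP)$ is $\tau_\theta$.

For $\xi\in\{\pm1\}^r$, let $\D^{(\xi)}$ be given by $v_{2i-1}=-v_{2i}=\xi_i\eps/r$. This is admissible by \eqref{eq:room}. It has loss $p$ and gain $\eps$, so it belongs to $\cP_1$. Each block $\{x_{2i-1},x_{2i}\}$ has mass $p/r$ under $Q$ and under every $\D^{(\xi)}$. The conditional law within the block depends only on $\xi_i$, and its average over $\xi_i$ is the conditional law under $Q$. The masses at $x_0$ do not change. Thus, for uniform $\xi$, a sample of size $m$ from $\D^{(\xi)}$ can be coupled to agree with one from $Q$ unless some block is hit twice. This has probability at most $m^2/r$.

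\textbf{Reduction to a simple pair:} Fix a history $z_1,\dots,z_t$ in the support of $P$. It has positive probability under $P^t$, so the expected delay is at most $w$ when it is followed by observations from any $\D^{(\xi)}$. If it is followed by observations from $Q$, the coupling gives
\[
\E\big[\min\{(\tau-t)_+,m\}\mid z_1,\dots,z_t\big]\le w':=w+m^3/r .
\]
By Markov's inequality, $\P[\tau>t+m\mid z_1,\dots,z_t]\le w'/m$. Choose $m$ and $r$ with $w'<m$. Since $P$ and $Q$ have the same support, both bounds apply again at the times $t+m,t+2m,\dots$ Summing over these periods gives
\[
\E[(\tau-t)_+\mid z_1,\dots,z_t]\le\sum_{i\ge0}w'\Big(\frac{w'}m\Big)^i=\frac{w'}{1-w'/m}.
\]
This bounds Lorden's delay of $\tau$ for the pair $(P,Q)$. The mean of $\tau$ under $P$ is at least $\ARL(\tau)\ge\E_b[\tau_\theta]$. By the theorem of Moustakides, $\E_p[\tau_\theta]\le w'/(1-w'/m)$. Letting first $r\to\infty$ and then $m\to\infty$ gives $\E_p[\tau_\theta]\le w$.
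\end{proof}

\end{document}
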